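# The Optimal Trade-Off between Gradient Evaluations and Curvature for Flattened Aggregate Constraint Functions

Claude

*Autonomous unpublished manuscript*

A flattened aggregate constraint function replaces the $m$ constraints of a nonlinear program by one smooth constraint whose derivatives involve only some of them. We determine how much curvature this saving must cost. We consider monotone aggregates of small accuracy $\varepsilon$, chosen at random independently of the problem, and uniformly regular problems in $n\ge2$ variables with bounded first and second derivatives. Suppose that, with probability at least $1/2$, no point of the aggregated feasible set requires more than $s$ constraint gradients. For fixed $s\ge n$ and all $m>s$, the least possible curvature in the maximum norm has the exact order
$$\left(\frac{\ln m}{\varepsilon}\right)^{1+\frac{n-1}{2(s-n+1)}}.$$
The lower bound uses convex programs, and an explicit convex flattened function attains it. For $\ln^3(1/\varepsilon)\le m\le e^{1/\varepsilon}$, order $\ln(1/\varepsilon)$ gradients are necessary and sufficient to retain the curvature $O(\ln m/\varepsilon)$ of the classical aggregate function. For aggregates flattened at depth $O(\varepsilon)$, the same power of $\varepsilon$ is already forced by linear programs with sufficiently many constraints.

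## 1. Introduction

We study constraint aggregation for the problem
$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$
where $x\in R^n$, the dimension $n\ge2$ is fixed, and $m$ may be arbitrarily large.

In [1], Li replaced the constraints by the single function $t\ln\sum_i\exp(g_i(x)/t)$, which is related to the exponential penalty of [2]. Yu et al. [3] used it within the combined homotopy of Feng et al. [4]. Its error is $\varepsilon=t\ln m$, its Hessian is of order $\ln m/\varepsilon$, and its derivatives require all $m$ constraint gradients. In [5], Zhou and Yu introduced the flattened aggregate constraint function
$$\widehat g(x,t)=\theta t\ln\left(\sum_{i=1}^m\chi(g_i(x),t)\,e^{g_i(x)/\theta t}+e^{-(c_1t+c_2)/\theta t}\right),\tag{2}$$
where the nondecreasing cutoff $\chi$ removes constraints that are far from active. Related devices for minimax problems were given in [6, 7].

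Zhou and Yu noted a conflict in the choice of the cutoff [5, Section 4.2, remark (iv)]: a wide one requires many gradients, and a narrow one may spoil the Hessian. With their choice, the number of gradients can still grow almost linearly in $m$. In their Table 6, the modified method uses 374 gradient evaluations for $m=10^2$ and 2231308 for $m=10^6$.

Lower bounds are known for smoothing without a limit on the number of gradients. In [8], Epasto et al. proved that an $\varepsilon$-approximate soft-max map has Lipschitz constant $\Omega(\ln m/\varepsilon)$ from $\ell_\infty$ to $\ell_1$. They attained this order with weights supported on the nearly maximal coordinates, of which there may be $m$. In [9], Samakhoana and Grimmer improved the constant for convex smoothings. These results do not involve the number of variables or the number of gradients used.

In this paper, we quantify the conflict for all monotone aggregates, convex or not. For $s\ge n$, put
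$$d=n-1,\qquad \kappa=\frac{d}{2(s-d)}.\tag{3}$$
In the randomized model of Definition 3, and under Assumptions 5 and 6, the optimal curvature with a fixed number $s$ of gradients is of order $(\ln m/\varepsilon)^{1+\kappa}$ as $\varepsilon\to0$. No aggregate can always manage with fewer than $n$ gradients. For example, when $n=3$, the budgets $s=3,4,5$ give the exponents $2$, $3/2$, $4/3$. We also find the order of the budget at which the extra curvature disappears, for $\ln^3(1/\varepsilon)\le m\le e^{1/\varepsilon}$.

Several ingredients are borrowed. Removing degeneracy by shifting constraints goes back to Charnes [10], and exponential shifts were used to limit near ties by Miller et al. [11]. We count random vertices in the manner of Rényi and Sulanke [12], and the exponent $d/2$ is the one in Dudley's approximation theorem [13]. Our telescoping argument for the factor $\ln m$ is related to that of [9]. We also use Yao's averaging principle [14] and Lemma 4 below.

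Section 2 constructs a flattened aggregate and establishes properties of arbitrary aggregates. Section 3 proves the matching bounds. Section 4 treats linear programs and gives some remarks, and Section 5 concludes. We first fix notation and state three definitions and a lemma.

The Euclidean norm is $\|\cdot\|$, and $\Omega=\{x\mid g(x)\le0\}$. We write $[m]=\{1,\dots,m\}$ and $z_{\max}=\max_i z_i$. The vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. For a matrix $A$, let $|A|=\max\{u^TAv\mid\|u\|_\infty,\|v\|_\infty\le1\}$.

**Definition 1.** A function $F\in C^2(R^m)$ is an *$\varepsilon$-aggregate* if it is nondecreasing in each variable and
$$F(z)\le0\Rightarrow z_{\max}\le0,\qquad z_{\max}\le-\varepsilon\Rightarrow F(z)<0,\qquad F(z)=0\Rightarrow\|\nabla F(z)\|_1\ge1.\tag{4}$$
It is *$\alpha$-flattened* if $\partial_iF(z)=0$ whenever $z_i\le-\alpha\varepsilon$.

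The aggregated constraint is $F(g(x))\le0$, and the last condition in (4) fixes its scale. If both $\varepsilon$ and $c_1t+c_2$ exceed $\theta t\ln(m+1)$, then $2\widehat g(\cdot,t)$ has the form $F\circ g$ for an $\varepsilon$-aggregate $F$.

**Definition 2.** The *curvature* of $F$ and its *gradient count* on $g$ are
$$L(F)=\sup_{F(z)\le0}|\nabla^2F(z)|,\qquad N(F,g)=\max_{F(g(x))\le0}\#\{i\mid\partial_iF(g(x))\ne0\},\tag{5}$$
where an empty maximum is zero.

We have $\nabla^2(F\circ g)=\sum_i\partial_iF\,\nabla^2g_i+\nabla g\,\nabla^2F\,\nabla g^T$, and $L(F)$ bounds the second term when all $\|\nabla g_i\|\le1$. Since $\partial_iF\ge0$, the $i$th row of $\nabla^2F$ vanishes wherever $\partial_iF$ does. Thus $N(F,g)$ counts the constraints needed for both the gradient and the Hessian.

**Definition 3.** Given $m$, $\varepsilon$, and a class $\mathcal P$ of constraint maps, an *$(s,L)$-scheme* is a random $\varepsilon$-aggregate $F$ such that $L(F)\le L$ always, and $\Pr(N(F,g)\le s)\ge1/2$ for every $g\in\mathcal P$.

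By averaging, no such scheme exists if some random $g$, taking finitely many values in $\mathcal P$, satisfies $\Pr(N(F,g)>s)>1/2$ for each fixed $F$ with $L(F)\le L$.

**Lemma 4** (exponential steepness; see [15, Section 2.5]). *Let $\mathcal A$ be a nonempty family of subsets of $[m]$, closed under taking subsets. Let $H(X)$ be the least number of elements whose deletion puts $X$ in $\mathcal A$. Under $\Pr_q$, let $X$ contain each index independently with probability $q$. Then, for $0<q<1/2$,*
$$\Pr\nolimits_{1/2}(\mathcal A)\le\left(\frac q{1-q}\right)^{\mathbb E_qH}.$$

*Proof.* Both $H$ and $\#X-H$ are increasing in $X$. Harris's correlation inequality gives
$$q(1-q)\frac{d}{dq}\Pr\nolimits_q(\mathcal A)=\operatorname{Cov}(\#X,1_{\mathcal A})\le\operatorname{Cov}(H,1_{\mathcal A})=-\mathbb E_qH\,\Pr\nolimits_q(\mathcal A).$$
Integrate from $q$ to $1/2$, using that $\mathbb E_qH$ is nondecreasing in $q$. □

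## 2. Aggregate Constraint Functions and Their Properties

Fix $0<\rho\le1/100$. From now on, $\mathcal P$ is the class of maps $g\in C^2(R^n,R^m)$ satisfying two assumptions.

**Assumption 5.** The set $\Omega$ lies in the unit ball, and $\|\nabla g_i(x)\|\le1$ and $\|\nabla^2g_i(x)\|\le1$ for $\|x\|\le2$.

**Assumption 6.** For every $x\in\Omega$, there is a unit vector $e$ such that $\nabla g_i(x)^Te\ge\rho$ for all $i$ with $g_i(x)\ge-\rho$.

These are quantitative forms of the boundedness and positive independence assumed in [5]. All our lower bound examples are smooth, convex, and strictly feasible, so they also satisfy the remaining assumptions of that paper.

### 2.1. A Flattened Function with Random Shifts

Let $n\le s<m$, $\varepsilon\le\rho/4$, and
$$\tau=\frac{\varepsilon}{10\ln m},\qquad 0<\delta\le\frac\tau2,\qquad \phi(v)=(e^{v/4}-1)_+^4.$$
The function $\phi$ is convex and $C^3$, and
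$$0\le\phi\le\phi'\le e^v,\qquad 0\le\phi''\le e^v,\qquad e^v\le8(1+\phi(v)).\tag{6}$$
For shifts $\xi_i\ge0$, put $v_i=(z_i+\xi_i)/\delta+\ln(400s)$ and define
$$\begin{gathered}
F(z)=\delta\left(A+(B-1)_+^4-1\right),\\
A=\frac1s\sum_i\phi(v_i),\qquad B=\frac1{24sm}\sum_i\phi(v_i+\ln m).
\end{gathered}\tag{7}$$
The term containing $B$ is a safeguard. It keeps the curvature bounded when very many constraints are close to the cutoff.

**Proposition 7.** *If $0\le\xi_i\le\tau\ln(4m)$ for all $i$, then (7) is a convex, $C^3$, $1$-flattened $\varepsilon$-aggregate with $L(F)\le4000/\delta$.*

*Proof.* Convexity, monotonicity, and smoothness follow from those of $\phi$ and $(\cdot)_+^4$. If $F(z)\le0$, then $A\le1$ and $B\le2$. By (6),
$$\sum_ie^{v_i}\le8+192sB\le400s.\tag{8}$$
Hence $z_i\le-\xi_i\le0$ for all $i$.

Since $m\ge3$, we have $\tau\ln(4m)+\delta\ln(400sm)\le\tau\ln(1600m^3)\le\varepsilon$. Thus $z_i\le-\varepsilon$ implies $v_i+\ln m\le0$. This proves that $F$ is $1$-flattened and that $F(z)=-\delta$ when $z_{\max}\le-\varepsilon$.

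When $F(z)=0$, the inequality $\phi'\ge\phi$ gives
$$\|\nabla F\|_1\ge A+4B(B-1)_+^3\ge A+(B-1)_+^4=1.$$
Finally, when $F(z)\le0$, (6) and (8) give
$$\delta|\nabla^2F|\le400+12(400/24)^2+4(400/24)\le4000.\qquad\square$$

Now let the $\xi_i$ be independent exponential variables with mean $\tau$. For $0\le\mu\le\varepsilon$, call $x\in\Omega$ *$(k,\mu)$-crowded* if the set $I=\{i\mid g_i(x)+\mu+\xi_i>0\}$ satisfies
$$\#I\ge k,\qquad\sum_{i\in I}\exp\left(\frac{g_i(x)+\mu+\xi_i}{2\delta}\right)\le410\,\#I.\tag{9}$$

**Proposition 8.** *There is $C_1=C_1(n,\rho)\ge2$ such that, for $g\in\mathcal P$, $k>n$, and $\delta\le\tau/C_1$, the probability that a $(k,\mu)$-crowded point exists is at most $\tau^{-d/2}(C_1\delta/\tau)^{k-n}$.*

*Proof.* Constants $C$ in this proof depend only on $n$ and $\rho$. Let $\Omega'$ be the $\rho/8$-neighborhood of $\Omega$, and put
$$\begin{gathered}
\omega_i=e^{(g_i+\mu)/\tau},\qquad Z=\sum_i\omega_i,\\
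M=\sum_i\omega_i\nabla g_i\nabla g_i^T,\qquad V=\tau\ln(1+Z)+\|x\|^2.
\end{gathered}$$

*Step 1: two integral estimates.* Differentiation and the Cauchy–Schwarz inequality give
$$\nabla^2V\succeq \mathrm{Id}+\frac{M}{\tau(1+Z)^2},\qquad\|\nabla V\|\le5\qquad(\|x\|\le2).\tag{10}$$
For a coordinate subspace, or a face $\Delta$ parallel to one, let $\det_\Delta$ denote the corresponding principal minor. The empty minor is $1$. We claim that
$$\int_{\Omega'}\det\nolimits_\Delta\nabla^2V\,dx\le C,\qquad\int_{\Omega'}Ze^{-Z/4}\,dx\le C\tau.\tag{11}$$
On each slice of the ball $\|x\|\le2$ parallel to $\Delta$, the gradient of the restriction of $V$ is injective and bounded by $5$. A change of variables and Fubini's theorem prove the first estimate.

For the second, cover $\Omega'$ by at most $C$ balls of radius $\rho/4$ centered in $\Omega$. In the ball with center $x^0$, write $Z=Z_1+Z_2$, where $Z_1$ contains the indices with $g_i(x^0)\ge-\rho$. For the direction $e$ of Assumption 6 at $x^0$,
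$$\partial_eZ_1\ge\frac{\rho}{2\tau}Z_1,\qquad Z_2\le me^{-\rho/2\tau}\le e^{-\rho/4\tau}\le\frac{4\tau}\rho.$$
The integral of $Z_1e^{-Z_1/4}$ on each chord parallel to $e$ is therefore at most $8\tau/\rho$. Since $Ze^{-Z/4}\le Z_1e^{-Z_1/4}+Z_2$, (11) follows.

*Step 2: reduction to vertices.* Take a grid of cubes of diameter $\sqrt\delta$. For large $C_1$, every cube $Q$ meeting $\Omega$ lies in $\Omega'$. Let $\ell_i$ be the linearization of $g_i+\mu+\delta/2$ at the center of $Q$, and let $a_i=\nabla\ell_i$. On $Q$,
$$g_i+\mu\le\ell_i\le g_i+\mu+\delta,\qquad\|a_i-\nabla g_i\|\le\sqrt\delta.\tag{12}$$
Put $u_i=(\ell_i+\xi_i)/\delta$. Suppose that $x^0\in Q$ is crowded, and let $I_0=\{i\mid u_i(x^0)>0\}$. Choose a vertex $x$ of the nonempty polytope
$$\left\{x\in Q\ \middle|\ \lfloor u_i(x^0)\rfloor\le u_i(x)\le\lfloor u_i(x^0)\rfloor+1\ (i\in I_0),\quad u_i(x)\le0\ (i\notin I_0)\right\}.$$
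It lies in the relative interior of a face $\Delta$ of $Q$, of dimension $l$ with $0\le l\le n$. Since $x$ is a vertex, there is a set $J$ of $l$ indices such that the $u_i(x)$, $i\in J$, are nonnegative integers and the restrictions of the $a_i$, $i\in J$, to $\Delta$ are independent.

Set $I=I_0\cup J$ and $p=\#I\ge k$. By (9), (12), and $410e<1200$,
$$u_i(x)\ge0\ (i\in I),\qquad u_i(x)\le0\ (i\notin I),\qquad\sum_{i\in I}e^{u_i(x)/2}\le1200p.\tag{13}$$
Jensen's inequality gives $\sum_{i\in I}u_i(x)\le15p$. Hence there are at most $(15p+1)^l\le C^p$ possibilities for the integers $u_i(x)$, $i\in J$.

*Step 3: the probability of a vertex.* Fix $Q,\Delta,I,J$ and these integers. The shifts $\xi_J$ determine $x$ by an affine bijection. The Jacobian of $x\mapsto\xi_J$ is $|\det a_J|$, where the gradients are restricted to $\Delta$.

Let $w_i=e^{\ell_i(x)/\tau}$ and $W=\sum_iw_i$. At a fixed $x$, the density of $\xi_i$ on $\{u_i\ge0\}$ is at most $w_i/\tau$, and $\Pr(u_i\le0)\le e^{-w_i}$. Since $\xi_i\ge0$ and $\delta\le\tau/2$, (13) can hold only at points where $\sum_{i\in I}w_i\le1200p$. At such points, the indices outside $I$ contribute a factor at most $e^{1200p-W}$. The indices in $I\setminus J$ contribute at most
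$$\frac{(15p\delta)^{p-l}}{(p-l)!}\prod_{i\in I\setminus J}\frac{w_i}\tau\le e^{15p}\left(\frac\delta\tau\right)^{p-l}\prod_{i\in I\setminus J}w_i.$$
As $p-l\ge1$, the last product sums over the choices of $I\setminus J$ to at most $W^{p-l}/(p-l)!\le2^pWe^{W/2}$. The Cauchy–Schwarz inequality and the Cauchy–Binet formula give
$$\sum_J|\det a_J|\prod_{i\in J}w_i\le W^{l/2}\left(\det\nolimits_\Delta\sum_iw_ia_ia_i^T\right)^{1/2}.$$
By (10) and (12), we have $Z\le W\le2Z$ and
$$\sum_iw_ia_ia_i^T\preceq4M+4\delta Z\,\mathrm{Id}\preceq4\tau(1+Z)^2\nabla^2V.$$
The total probability for given $Q,\Delta,p$ is consequently at most
$$C^p\left(\frac\delta\tau\right)^{p-l}\tau^{-l/2}\int_\Delta Ze^{-Z/4}\left(\det\nolimits_\Delta\nabla^2V\right)^{1/2},\tag{14}$$
where the integral means evaluation when $l=0$.

*Step 4: summation.* Sum (14) over the cubes meeting $\Omega$ and their faces of a given direction, and average over translations of the grid. The sum of the face integrals becomes at most $C\delta^{-(n-l)/2}$ times the integral over $\Omega'$. By Cauchy–Schwarz and (11), that integral is at most $C\tau^{1/2}$. We obtain
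$$C^p\tau^{-d/2}(\delta/\tau)^{p-n+(n-l)/2}\le C^p\tau^{-d/2}(\delta/\tau)^{p-n}.$$
Summing over the $2^n$ directions and over $p\ge k>n$ proves the proposition for sufficiently large $C_1$. □

### 2.2. Arbitrary Aggregate Functions

Let $F$ now be any $\varepsilon$-aggregate, with $\varepsilon\le1/100$ and $L(F)\le L$.

**Proposition 9.** *The equation $F(z-\psi(z)\mathbf 1)=0$ defines a nondecreasing $C^2$ function $\psi$ with*
$$\begin{gathered}
\psi(z+c\mathbf 1)=\psi(z)+c,\qquad z_{\max}\le\psi(z)\le z_{\max}+\varepsilon,\\
\|\nabla\psi(z)-\nabla\psi(z')\|_1\le4L\|z-z'\|_\infty.
\end{gathered}\tag{15}$$
*Its gradient is $\nabla F/\|\nabla F\|_1$, evaluated at $z-\psi(z)\mathbf 1$.*

*Proof.* By (4), the function $c\mapsto F(z-c\mathbf 1)$ has a zero in $[z_{\max},z_{\max}+\varepsilon]$. It is nonincreasing and has negative derivative at each zero, so the zero is unique. The implicit function theorem gives the gradient formula and
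$$\nabla^2\psi=\frac{R^T\,\nabla^2F\,R}{\|\nabla F\|_1},\qquad R=\mathrm{Id}-\mathbf 1\nabla\psi^T.$$
Since $\|Rv\|_\infty\le2\|v\|_\infty$, we have $|\nabla^2\psi|\le4L$. □

A labeling $\pi:[m]\to[k]$ defines a linear map by $(Eu)_i=u_{\pi(i)}$. For $b\in R^m$, put
$$\Psi(u)=\psi(b+Eu),\qquad u\in R^k.\tag{16}$$
Then $\Psi(u+c\mathbf 1)=\Psi(u)+c$. The gradient of $\Psi$ is a probability vector and satisfies the Lipschitz bound in (15).

**Proposition 10.** *Let $\eta>0$. If $\Psi(u)\ge\Psi(0)+u_{\max}-\eta$ on $[0,4k\eta]^k$, then there is $u^*$ with $\nabla\Psi(u^*)=\mathbf 1/k$ and $|u_i^*-u_j^*|\le k\eta$ for all $i,j$.*

*Proof.* Minimize $\Psi$ over the points of the cube whose mean coordinate is $2k\eta$. Comparison with the center gives $u^*_{\max}\le2k\eta+\eta$. Hence all coordinates are at least $2k\eta-(k-1)\eta$, and $u^*$ is interior to the cube. The partial derivatives at $u^*$ are therefore equal, and their sum is $1$. □

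The next proposition places many prescribed vectors $u$ on the boundary of one convex program.

**Proposition 11.** *There is $c_0=c_0(n)>0$ with the following property. Let $b$, $\pi$, $0<h\le c_0$, and at most $c_0h^{-d/2}$ affine maps $U_\nu:[-1,1]^d\to[-h,h]^k$ be given. Then there is a strictly feasible $g\in\mathcal P$ with $C^\infty$ strongly convex components such that*
$$N(F,g)\ge\#\{j\mid\partial_j\Psi(u)>0\}$$
*for every $\varepsilon$-aggregate $F$ and every $u$ in the image of some $U_\nu$.*

*Proof.* Subtracting a multiple of $\mathbf 1$ from $b$ does not change $\nabla\Psi$, so assume $b_{\max}=0$. Fix a smooth function $\chi_0$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Let $r=C\sqrt h$, choose disjoint cubes $y^\nu+[-2r,2r]^d$ in the ball $\|y\|\le1/4$, and put
$$\zeta(y)=\sum_\nu\chi_0\left(\frac{y-y^\nu}r\right)U_\nu\left(\frac{y-y^\nu}r\right).$$
Derivatives of order $j\le2$ of each component of $\zeta$ are $O(hr^{-j})$. We choose first $C$ large and then $c_0$ small, depending only on $n$, so that these derivatives have norm at most $1/100$ and enough cubes fit. For $x=(y,x_n)$, define
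$$g(x)=\gamma(x)\mathbf 1+b+E\zeta(y),\qquad\gamma(x)=\frac{\|x\|^2-1/4}8.\tag{17}$$
The components are strongly convex, $g(0)<0$, and Assumption 5 holds. If $g_i(x)\ge-\rho$, then $\gamma(x)\ge-1/50$, so $\|x\|\ge0.3$. Thus Assumption 6 holds with $e=x/\|x\|$.

Each prescribed $u$ equals $\zeta(y)$ for some $\|y\|\le1/4$. As $x_n$ varies, $\gamma(y,x_n)$ takes every value above $-3/128$, whereas $\Psi(u)\le1/50$. We can therefore solve $\gamma(x)=-\Psi(u)$. At this point, $F(g(x))=0$ and $\nabla F(g(x))$ is a positive multiple of $\nabla\psi(b+Eu)$. Each positive component of $\nabla\Psi(u)$ requires a different positive component of this vector. □

## 3. The Optimal Trade-Off

### 3.1. A Fixed Number of Gradients

We give the upper bound first. Its constant does not depend on $s$.

**Theorem 12.** *For $n\le s<m$ and $\varepsilon\le\rho/4$, there is an $(s,L)$-scheme for $\mathcal P$ with*
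$$L\le C(n,\rho)\left(\frac{\ln m}\varepsilon\right)^{1+\kappa}.$$
*Its aggregates are convex, $C^3$, and $1$-flattened.*

*Proof.* Use (7) with exponential shifts and $\delta=\tau^{1+\kappa}/(8C_1)$. With probability at most $1/4$, some shift exceeds $\tau\ln(4m)$. In that case, replace all shifts by zero and count the outcome as a failure. Proposition 7 gives the bound on $L$, since $\kappa\le d/2$.

Suppose that the shifts were retained and $F(g(x))\le0$, so that $x\in\Omega$. Let $n_j=\#\{i\mid v_i>-j\}$ at $z=g(x)$. If $n_j\le s2^j$ for all integers $j\ge0$, then (6) and $A\le1$ give
$$\sum_ie^{v_i}\le16s+\sum_{j\ge1}s2^je^{1-j}<24s.$$
Thus $B<1$, and only the $n_0\le s$ indices with $v_i>0$ occur in $\nabla F$.

Otherwise, choose $j\ge0$ maximizing $n_j2^{-j}$. Then $n_j>s2^j$, so $j\le\log_2m$. By (8) and the choice of $j$,
$$\sum_{v_i>-j}e^{(v_i+j)/2}\le400se^{j/2}+n_j\sum_{l=1}^j2^{l-j}e^{(j-l+1)/2}\le410n_j.$$
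Hence $x$ is $(s2^j+1,\mu_j)$-crowded, where $\mu_j=\delta(j+\ln(400s))\le\varepsilon$. By Proposition 8, the probability that this happens for some $x$ and $j$ is at most
$$\tau^{-d/2}\sum_{j\ge0}\left(\frac{\tau^\kappa}8\right)^{s2^j-d}\le2\tau^{-d/2}\left(\frac{\tau^\kappa}8\right)^{s-d}\le\frac14.$$
The total failure probability is at most $1/2$. □

The main theorem shows that this bound cannot be improved, even without convexity or flattening.

**Theorem 13.** *Fix $s\ge n$. There are $c,\varepsilon_0>0$, depending only on $n$ and $s$, such that the following hold for all $m>s$ and $\varepsilon\le\varepsilon_0$.*

1. *Every $(s,L)$-scheme for $\mathcal P$ satisfies $L\ge c(\ln m/\varepsilon)^{1+\kappa}$.*
2. *There is a convex $g\in\mathcal P$ such that every $\varepsilon$-aggregate with $N(F,g)\le s$, even one designed for this $g$, satisfies $L(F)\ge c\varepsilon^{-1-\kappa}$.*
3. *There is a convex $g\in\mathcal P$ such that every $\varepsilon$-aggregate satisfies $N(F,g)\ge n$.*

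*Proof.* (1) Put
$$k=s+1,\qquad K=\left\lfloor\frac{\ln m}{\ln k}\right\rfloor,\qquad\eta=\frac{4k\varepsilon}K,\qquad h=k\eta,\qquad T=4h.$$
Assign to each constraint a word in $[k]^K$, using every word at least once. For a word $\sigma$ of length $j\le K$, let $b_i^\sigma$ be $-T$ times the number of the first $j$ positions at which the word of $i$ differs from $\sigma$. Then $b^\sigma_{\max}=0$, and $b^\sigma$ decreases as $\sigma$ is extended.

Choose $j$ uniformly from $\{0,\dots,K-1\}$ and $\sigma$ uniformly from $[k]^j$. In (16), take $b=b^\sigma$ and let $\pi(i)$ be the $(j+1)$st letter of the word of $i$. Let
$$G=\left\lfloor(c_0h^{-d/2})^{1/(s-d)}\right\rfloor,$$
which is positive for small $\varepsilon$. Divide $[-h,h]$ into $G$ equal intervals. Apply Proposition 11 to the $G^{s-d}$ maps
$$U_\beta(Y)=(hY,\beta,0),\qquad Y\in[-1,1]^d,\tag{18}$$
where each coordinate of $\beta\in R^{s-d}$ is a midpoint of one of these intervals. This defines a random program $g$, independent of the aggregate and taking finitely many values.

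Fix $F$ with $L(F)\le L$, and put $a(\sigma)=\psi(b^\sigma)$. These numbers lie in $[0,\varepsilon]$ and do not increase when a word is extended. Telescoping along a random word gives
$$\mathbb E\sum_{l=1}^k\bigl(a(\sigma)-a(\sigma l)\bigr)\le\frac{k\varepsilon}K.$$
Hence, with probability at least $3/4$,
$$a(\sigma l)\ge a(\sigma)-\eta\quad\text{for every }l\in[k].\tag{19}$$

For $u\in[0,T]^k$ and every $l$, we have $b^\sigma+Eu\ge b^{\sigma l}+u_l\mathbf 1$. Thus (19) implies $\Psi(u)\ge\Psi(0)+u_{\max}-\eta$ on this cube. Proposition 10 gives a point $u^*$ with $\nabla\Psi(u^*)=\mathbf 1/k$. After subtracting $u_k^*\mathbf 1$, we may assume that $u^*\in[-h,h]^s\times\{0\}$.

One of the images in (18) contains a point $u$ with $\|u-u^*\|_\infty\le h/G$. If $4Lh/G<1/k$, all $k$ components of $\nabla\Psi(u)$ are positive, and so $N(F,g)>s$. Every $(s,L)$-scheme must therefore satisfy
$$L\ge\frac G{4kh}\ge c\,h^{-1-\kappa}.\tag{20}$$
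Since $h\le8k^2(\ln k)\varepsilon/\ln m$, item 1 follows.

(2) Use $K=1$ in the same construction. The program is then deterministic, and (19) holds for every $F$. Hence $N(F,g)\le s$ implies (20) with $L=L(F)$ and $h=4k^2\varepsilon$.

(3) Use $K=1$, $k=n$, and the single map $U(Y)=(hY,0)$. Its image contains $u^*$ itself. □

### 3.2. The Number of Gradients Needed for the Classical Curvature

We now allow $s$ to grow. The constant in Theorem 13 deteriorates with $s$, so a sharp answer needs a different argument.

**Theorem 14.** *There is $A_0=A_0(n,\rho)$ such that, for every $A\ge A_0$, there are $c,\varepsilon_0>0$ with the following property. Let*
$$\varepsilon\le\varepsilon_0,\qquad\ln^3(1/\varepsilon)\le m\le e^{1/\varepsilon},\qquad L=\frac{A\ln m}\varepsilon.$$
*Then an $(s,L)$-scheme for $\mathcal P$ exists if $s\ge n+\lceil\ln(1/\varepsilon)\rceil$, and none exists if $s\le c\ln(1/\varepsilon)$.*

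*Proof.* For $s=n+\lceil\ln(1/\varepsilon)\rceil$, we have $(\ln m/\varepsilon)^\kappa\le\varepsilon^{-2\kappa}\le e^d$. Theorem 12 proves existence.

For nonexistence, it suffices to take $s=\lfloor c\ln(1/\varepsilon)\rfloor$, where $c\le1$ will be chosen below. Put
$$p=4s,\quad k=4p,\quad q=2^{-16},\quad K=\left\lfloor\frac{\log_2m}{32}\right\rfloor,\quad\eta=\frac{16\varepsilon}K,\quad T_j=2jp\eta.$$
For small $\varepsilon$, we have $s\ge1$, $K\ge(\ln m)/45$, and $\sqrt m\ge\max\{2p,64\}$.

*Step 1: the random program.* Let $X_1,\dots,X_K$ be independent subsets of $[m]$ with law $\Pr_q$. Define
$$b^0=0,\qquad b^j=b^{j-1}-T_j\mathbf 1_{[m]\setminus X_j}.$$
Independently choose $j$ uniformly from $\{0,\dots,K-1\}$ and a uniformly random labeling $\pi:[m]\to[k]$. Use $b=b^j$ in (16). Let $\mathcal U$ consist of the vectors
$$-T_j\mathbf 1_{S_0}-y,\qquad S_0\subset[k],\quad y\in\frac1{10L}\mathbb Z_+^k,\quad\|y\|_1\le p\eta.$$
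They lie in $[-h,h]^k$, where $h=T_K=128s\varepsilon$, and
$$\#\mathcal U\le2^k\binom{k+\lfloor10p\eta L\rfloor}k\le\bigl(2e(1+3\eta L)\bigr)^{16s}.$$
Since $\eta L\le720A$, we can choose $c=c(A)$ so that $\#\mathcal U\le\varepsilon^{-1/4}$. This is at most $c_0h^{-d/2}$ for small $\varepsilon$. Let $g$ be the program given by Proposition 11 for the constant maps with values in $\mathcal U$.

*Step 2: stability under lowering half of the groups.* Fix $F$ with $L(F)\le L$, and put
$$a_i=\min_{\#S\le p}\psi(b^i-T_i\mathbf 1_S),\qquad i=0,\dots,K.$$
This sequence is nonincreasing, and $a_0\le\varepsilon$. The size of $X_1\cap\dots\cap X_K$ is binomial with mean at least $\sqrt m$. By Chebyshev's inequality, it exceeds $p$ with probability at least $15/16$. In that case $a_K\ge0$, so at most $K/16$ of the decrements exceed $\eta$. Therefore $\Pr(a_j-a_{j+1}>\eta)\le1/8$.

By Markov's inequality, with probability at least $3/4$ the data $j,X_1,\dots,X_j$ satisfy
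$$\Pr(a_{j+1}\ge a_j-\eta\mid j,X_1,\dots,X_j)\ge\tfrac12.\tag{21}$$
Fix such data, and consider the family
$$\mathcal A=\left\{X\subset[m]\ \middle|\ \psi(b^j-T_{j+1}\mathbf 1_{[m]\setminus X})<a_j-\eta\right\}.$$
It is closed under taking subsets. If $a_{j+1}\ge a_j-\eta$, monotonicity of $\psi$ shows that $X_{j+1}\setminus S\notin\mathcal A$ whenever $\#S\le p$. Thus either $\mathcal A$ is empty, or (21) gives $\mathbb E_qH\ge p/2$ in Lemma 4. In both cases, $\Pr_{1/2}(\mathcal A)\le2^{-15p/2}$.

For $Y\subset[k]$ with $\#Y=2p$, the set $\pi^{-1}(Y)$ has law $\Pr_{1/2}$. There are at most $2^{4p}$ such sets $Y$. Hence, with overall probability at least $3/4-1/8=5/8$,
$$\Psi(-T_{j+1}\mathbf 1_{[k]\setminus Y})\ge a_j-\eta\quad\text{whenever }\#Y=2p.\tag{22}$$

*Step 3: a point with many positive weights.* Suppose that (22) holds. Let $S$ attain the minimum defining $a_j$, and put $S_0=\pi(S)$ and $u^0=-T_j\mathbf 1_{S_0}$. Then $\#S_0\le p$ and $\Psi(u^0)\le a_j$.

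For $y\in[0,2p\eta]^k$, at most $p$ coordinates exceed $\|y\|_1/p$. There is therefore a set $Y$ of $2p$ labels outside $S_0$ on which $y_l\le\|y\|_1/p$. It follows that
$$u^0-y\ge-\frac{\|y\|_1}p\mathbf 1-T_{j+1}\mathbf 1_{[k]\setminus Y},$$
and (22) gives $\Psi(u^0-y)\ge a_j-\eta-\|y\|_1/p$.

Let $y^*$ minimize $\Psi(u^0-y)+2\|y\|_1/p$ over $[0,2p\eta]^k$. Comparison with $y=0$ gives $\|y^*\|_1\le p\eta$. Each coordinate of $y^*$ can thus be increased within the cube, so
$$\partial_l\Psi(u^0-y^*)\le\frac2p=\frac1{2s},\qquad l\in[k].$$
Rounding $y^*$ down to multiples of $1/(10L)$ yields a point $u\in\mathcal U$. By (15), any $s$ components of $\nabla\Psi(u)$ sum to at most $1/2+4/10<1$. Hence more than $s$ components are positive. Thus $\Pr(N(F,g)>s)\ge5/8$, and no $(s,L)$-scheme exists. □

## 4. Linear Programming Examples and Remarks

The third derivatives in (17) may grow as $\varepsilon\to0$. The next examples show that, for flattened aggregates and large $m$, bounds on higher derivatives cannot improve the power of $\varepsilon$.

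**Theorem 15.** *Fix $s\ge n$ and $\alpha\ge1$. There are $c,C,\varepsilon_0>0$, depending only on $n,s,\alpha$, with the following property. If $\varepsilon\le\varepsilon_0$ and $m\ge C\varepsilon^{-d/2}$, then every $(s,L)$-scheme of $\alpha$-flattened aggregates for the affine members of $\mathcal P$ satisfies $L\ge c\varepsilon^{-1-\kappa}$.*

*Proof.* Let $k=s+1$. Take a maximal $\Lambda\sqrt\varepsilon$-separated set on the unit sphere, where $\Lambda=\Lambda(n,s,\alpha)$ is large. Its cardinality $M$ is of order $\varepsilon^{-d/2}$. For each of its points $\omega$, choose an orthonormal basis $e_{\omega,1},\dots,e_{\omega,d}$ of $\omega^\perp$. Define a block of $k$ constraints by
$$g_{\omega,i}(x)=\frac{\omega^Tx}2-\frac14+
\begin{cases}
\frac12\sqrt\varepsilon\,e_{\omega,i}^Tx,&i<n,\\
0,&i=n,\\
\beta_{\omega,i},&n<i\le k.
\end{cases}\tag{23}$$
The $\beta_{\omega,i}$ are independent and uniform on the midpoints of $G=\lfloor M^{1/(k-n)}\rfloor$ equal subintervals of $[-k\varepsilon,k\varepsilon]$. The remaining $m-kM$ constraints are the constant $-1$.

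For small $\varepsilon$, the constraints with $i=n$ confine $\Omega$ to the unit ball. Every constraint has value at most $-1/5$ at the origin, so Assumption 6 holds with $e=x/\|x\|$. Thus $g\in\mathcal P$.

Fix an $\alpha$-flattened $F$ with $L(F)\le L$. Setting all coordinates outside block $\omega$ equal to $-1$ gives an $\varepsilon$-aggregate $F_\omega$ on $R^k$ of curvature at most $L$. Let $\psi_\omega$ be its function from Proposition 9. Proposition 10, with $\eta=\varepsilon$, gives $u^*$ with $\nabla\psi_\omega(u^*)=\mathbf 1/k$, $u_n^*=0$, and $\|u^*\|_\infty\le k\varepsilon$.

The event that $|\beta_{\omega,i}-u_i^*|\le k\varepsilon/G$ for all $i>n$ has probability at least $1/M$. These events are independent for different blocks, so one of them occurs with probability at least $1-1/e$. For that block, put
$$u=(u_1^*,\dots,u_n^*,\beta_{\omega,n+1},\dots,\beta_{\omega,k}),\qquad z=u-\psi_\omega(u)\mathbf 1.$$
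Then $F_\omega(z)=0$ and $\|z\|_\infty\le(2k+1)\varepsilon$. If $L<G/(4k^2\varepsilon)$, all components of $\nabla F_\omega(z)$ are positive by (15). The block takes the value $z$ at
$$x=\left(\tfrac12+2z_n\right)\omega+\frac2{\sqrt\varepsilon}\sum_{i<n}(z_i-z_n)e_{\omega,i}.$$
For another block, with $D=\|\omega'-\omega\|\ge\Lambda\sqrt\varepsilon$, substitution in (23) gives
$$g_{\omega',i}(x)\le-\frac{D^2}8+C(n,s)\left(\varepsilon+D\sqrt\varepsilon\right)\le-\alpha\varepsilon$$
when $\Lambda$ is large. By flattening, the other blocks do not affect $F$ or its derivatives within block $\omega$. Hence $N(F,g)>s$ with probability greater than $1/2$. Every scheme therefore has $L\ge G/(4k^2\varepsilon)\ge c\varepsilon^{-1-\kappa}$. □

*Remarks.* (i) Some randomization or adaptation to the problem is necessary. Apply Proposition 10 to $\psi$ itself, with $k=m$ and $\eta=\varepsilon$. Proposition 11, with $b=u^*$ and $U=0$, then gives a convex program with $N(F,g)=m$. Thus every fixed $\varepsilon$-aggregate with $\varepsilon\le1/100$ needs all gradients somewhere on some program.

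(ii) The curvature bounds correspond to large Hessians of aggregated constraints. The lower bound proofs use $L$ only to bound the ratio $|\nabla^2F(z)|/\|\nabla F(z)\|_1$ on $\{F=0\}$. For such a $z$, polarization and a second difference about $\frac34\mathbf 1$ give $w\in[\frac12,1]^m$ with $|w^T\nabla^2F(z)w|\ge|\nabla^2F(z)|/64$. The convex program $g(x)=z+\gamma(x)w$ belongs to $\mathcal P$, and at points with $\gamma(x)=0$,
$$\frac{\|\nabla^2(F\circ g)\|}{\|\nabla(F\circ g)\|}\ge\frac{|\nabla^2F(z)|}{512\|\nabla F(z)\|_1}-2.$$
This program depends on $F$ and need not be the one that forces the curvature.

(iii) Suppose that the data are $C^3$, that $g\in\mathcal P$ is convex, and that some point satisfies $g\le-\varepsilon\mathbf 1$. Then the homotopy of [4] applies to (1) with the single convex constraint $F(g(x))\le0$ from Theorem 12. On the success event, every point of its path needs at most $s$ constraint gradients and Hessians, for all objectives and starting points simultaneously. Its limit points are feasible and satisfy the stationarity equation of (1), with positive multipliers only on constraints with $g_i>-\varepsilon$.

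(iv) The count $N(F,g)$ is a maximum over the aggregated feasible set. A particular homotopy path may avoid the points at which it is attained, and our bounds do not estimate the number of predictor or corrector steps. As in [5], the values of all constraints are available. The constants have not been optimized.

## 5. Conclusions

For monotone randomized aggregates on uniformly regular problems, a fixed budget of $s\ge n$ gradients per point costs curvature of exact order $(\ln m/\varepsilon)^{1+(n-1)/(2(s-n+1))}$ for small $\varepsilon$. Hence no choice of cutoff combines a bounded gradient count with the curvature of the classical aggregate function. For $\ln^3(1/\varepsilon)\le m\le e^{1/\varepsilon}$, that curvature is attainable with order $\ln(1/\varepsilon)$ gradients, and this order is the least possible.
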